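# Quantization Without Calibration for Linear Prediction: Sharp Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Du et al. (2016) train a diagonal linear discriminant classifier from quantized sensor readings, using prior parameter bounds and feedback to tune the quantizers. For two Gaussian classes and scalar encoders, we determine when this tuning can be dropped and what dropping it costs. If the class means are symmetric about zero, one fixed $K$-level quantizer with shared dither has excess error at most $(1+o(1))\frac{2}{3\sqrt{2\pi e}}(\ln K/K)^2$ for all means, variances and numbers of sensors. No fixed quantizers achieve a smaller worst-case constant.

We then let the midpoints of the class means be unknown, with each sensor's signal-to-noise ratio at most one. Fixed quantizers can reach arbitrarily small excess error if and only if the possible (midpoint, standard deviation) pairs satisfy Carleson's packing condition. If the variances are unrestricted and the midpoints range over a set of Assouad dimension $d<1$, the minimax excess error is $K^{-2(1-d)/(1+d)+o(1)}$.

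## 1. Introduction

This paper studies classification from sensors that cannot be tuned after deployment. An implanted electrode is a typical example. The amplitude of its signal depends on a contact that is unknown when the device is built, and a receiver or gain controller would consume part of its small energy budget. Ideally the sensor would apply one fixed rule to every reading and leave all learning to the fusion center.

An ordinary quantizer cannot do this, because its range must match the signal. Du et al. (2016) therefore train Diagonal Linear Discriminant Analysis (DLDA) in two rounds. The first needs upper bounds on each mean $\mu_i$ and standard deviation $\sigma_i$, and its cost grows with their looseness. The sensors are then reprogrammed. For excess error $O(\epsilon)$, the second round uses on the order of $\log(\epsilon^{-1}(\mu_i/\sigma_i+\sigma_i/\mu_i))$ bits per reading.

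We show that, in their model, the prior bounds, the first round and the dependence on $\mu_i/\sigma_i$ can all be removed. A single dithered quantizer with
$$\tfrac12\log_2(1/\epsilon)+\log_2\ln(1/\epsilon)+O(1)$$
bits serves for both training and prediction. With two or more untuned sensors, both terms are necessary (Theorems 1 and 2).

Their model places the two class means symmetrically about zero. This is harmless for unquantized data, but it is decisive here. If the variances are unrestricted and the midpoints are known only to lie in an interval, however short, then no finite number of bits gives small excess error. For bounded signal-to-noise ratios, Theorem 3 characterizes the prior knowledge that can replace feedback. Theorem 4 shows that every error exponent in $(0,2]$ occurs.

### 1.1. Related Works

Quantizers matched to a known smooth source have distortion of order $K^{-2}$ (Gray & Neuhoff, 1998). Poor (1988) developed the corresponding theory for detection, and Hanna et al. (2019) fit distributed quantizers to a classifier and its data. Logarithmic companding (Smith, 1957) gives robustness over a bounded range of scales.

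Modulo quantizers let the decoder supply an unknown location, in the spirit of Wyner & Ziv (1976), but their encoders need the scale (Ordentlich et al., 2018). The blind converter of Weiss et al. (2021) learns this scale through feedback. Mayekar et al. (2020) handle an unknown distance to the side information, with squared error linear in that distance. The relative accuracy needed here requires a quadratic dependence.

The closest lower bound that we know is due to Cai & Wei (2022). They show that adapting to an unknown variance in Gaussian mean estimation costs more communication without interaction. The case $S=\mathbb R\times[1,2^n)$ of Theorem 3 is a classification counterpart of that phenomenon. Kumar & Vatedka (2026) and Lau & Scarlett (2026) study one-bit mean estimation with unknown scale.

Our first encoder combines logarithmic companding, modulo reduction and subtractive dither (Schuchman, 1964). Wrapped exponents also appear in floating-point overflow handling (Goldberg, 1991). The general constructions borrow the packing condition of Carleson (1962), the iteration of John & Nirenberg (1961), and the standard Whitney decomposition and shifted dyadic grids. To our knowledge, the minimax law, the characterization and the dimension formula are new.

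## 2. Notation and Problem Statement

The label $Y$ is uniform on $\{-1,1\}$. Sensor $i\in\{1,\dots,m\}$ reads
$$X_i=o_i+\sigma_iZ_i,\qquad Z_i\mid Y\sim\mathcal N(Y\theta_i,1),$$
independently given $Y$. We call $o_i$ the *offset* and $(o_i,\sigma_i)$ the *calibration*. The designer knows a nonempty set $S\subset\mathbb R\times(0,\infty)$ containing all calibrations. The model of Du et al., without prior bounds, is $S_0=\{0\}\times(0,\infty)$.

Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and put $s=\|\theta\|_2$. The best unquantized error is $opt=\Phi(-s)$.

A *passive encoder* is a measurable map $q_i(x,\omega)$ with at most $K$ values. The random seed $\omega$ is independent of the data, is drawn afresh for each sample, and is known to the fusion center. Encoders may depend on $S$ and $m$, but not on the true parameters. Their cells need not be intervals.

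The *excess error* is the Bayes error given the messages and $\omega$, minus $opt$. Thus the center is allowed to know the parameters, until we turn to training in Sec. 3.2. Define
$$\mathcal L_m(K,S)=\inf_{q_1,\dots,q_m}\ \sup_{(o_i,\sigma_i)\in S,\ |\theta_i|\le1}\ \text{excess error},\qquad \mathcal L(K,S)=\sup_m\mathcal L_m(K,S).$$
The number of bits required per sensor is
$$R(\epsilon,S)=\min\{\log_2K:\mathcal L(K,S)\le\epsilon\},$$
with $\min\emptyset=\infty$. Constants $c,C,\epsilon_0>0$ are absolute unless stated otherwise. Proofs are in the appendix.

## 3. Passive Quantization for DLDA

### 3.1. Quantized Prediction with Unknown Variances

Suppose all offsets are zero. For large $K$, set
$$M=\lfloor K/2\rfloor,\qquad P=2\ln K+10\ln\ln K,\qquad \Delta=P/M.$$
With independent dithers $\omega_i$ uniform on $[0,1)$, every sensor uses
$$q(x,\omega_i)=\Big(\operatorname{sign}x,\ \big\lfloor \Delta^{-1}\ln|x|+\omega_i\big\rfloor \bmod M\Big).\tag{1}$$
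The message determines
$$\tilde x=\operatorname{sign}(x)\exp\Big(\Delta\big(\lfloor\Delta^{-1}\ln|x|+\omega_i\rfloor-\omega_i+\tfrac12\big)\Big)$$
up to an integer power of $e^P$. Given a ceiling $b>0$, the decoder returns the unique candidate $\hat x^{(b)}$ with
$$be^{-P}<|\hat x^{(b)}|\le b.\tag{2}$$
The center chooses $b$ near $\sigma_i\ln K$. A very small reading is then mistaken for a large one, but this happens rarely.

**Theorem 1.** *As $K\to\infty$,*
$$\mathcal L(K,S_0)=(1+o(1))\,\frac{2}{3\sqrt{2\pi e}}\,\frac{\ln^2K}{K^2}.$$
*Encoder (1) attains the upper bound uniformly over $m$, all $\sigma_i>0$ and all $\theta\in\mathbb R^m$. Moreover, $\mathcal L_m(K,S_0)\ge c\ln^2K/K^2$ for every $m\ge2$ and all large $K$. Both lower bounds hold even if the designer knows that $\sigma_i\in[1,K^2]$.*

Equivalently,
$$R(\epsilon,S_0)=\tfrac12\log_2\tfrac1\epsilon+\log_2\ln\tfrac1\epsilon-\tfrac12\log_2\big(6\sqrt{2\pi e}\big)+o(1).$$
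To first order, an infinite range of scales costs no more than a range of ratio $K^2$.

### 3.2. Quantized Training with Unknown Variances

The messages reveal $\sigma_i$ only up to a power of $e^P$. This suffices, since rescaling a feature can be absorbed in its weight. Let $\mathcal H$ consist of the rules
$$\operatorname{sign}\sum_iw_i\hat X_i^{(b_i)}\qquad\text{and}\qquad\operatorname{sign}\sum_iw_i\operatorname{sign}X_i,$$
where $w\in\mathbb R^m$ and $\ln b_i\in\{0,1,\dots,\lceil P\rceil\}$. The center selects a rule in $\mathcal H$ with the fewest mistakes on $n$ labeled, quantized samples.

**Theorem 2.** *Let $\epsilon\le\epsilon_0$, $\delta\in(0,1)$ and $K=\lceil\epsilon^{-1/2}\ln(1/\epsilon)\rceil$. Suppose the offsets are zero and*
$$n\ge C\epsilon^{-2}\big(m\ln\ln(1/\epsilon)+\ln(1/\delta)\big).$$
*For all $\theta\in\mathbb R^m$ and $\sigma_i>0$, with probability at least $1-\delta$, the selected rule has error at most $opt+\epsilon$ on data quantized by (1).*

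Theorem 1 shows that, for $m\ge2$, no amount of training data lets passive sensors save more than $O(1)$ bits over Theorem 2. We make no claim that this empirical minimization is computationally efficient, whereas Du et al. use a simple plug-in estimator.

### 3.3. Quantized Prediction with Unknown Offsets

Now let $S$ be arbitrary. Associate with $(o,\sigma)$ the dyadic interval $I=[k2^j,(k+1)2^j)$ such that $o\in I$ and $|I|\le\sigma<2|I|$. Let $\mathcal D$ be the set of intervals arising from $S$. Its *Carleson constant* is
$$\mathcal C(S)=\sup_{J\text{ dyadic}}\frac1{|J|}\sum_{I\in\mathcal D,\ I\subset J}|I|.$$
The ratio is the average number of scales at which a reading in $J$ may need to be resolved.

**Theorem 3.** *For every $S$ and $\epsilon\le\epsilon_0$,*
$$(1-\epsilon^{1/4})\,\mathcal C(S)\le R(\epsilon,S)\le C\,\mathcal C(S)\ln^{5/2}(1/\epsilon).$$
*In particular, $\mathcal L(K,S)\to0$ as $K\to\infty$ if and only if $\mathcal C(S)<\infty$. Both bounds are sharp in the following sense. For every integer $n\ge1$ and every $\epsilon\le\epsilon_0$:*

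*(a) The set $S=\mathbb R\times[1,2^n)$ has $\mathcal C(S)=n$ and $R(\epsilon,S)\le n+C\ln(1/\epsilon)$.*

*(b) Some finite $S$, depending on $n$ and $\epsilon$, has $\mathcal C(S)\le n+1$ and $R(\epsilon,S)\ge cn\ln^{5/2}(1/\epsilon)$.*

When the variances are unrestricted, we can find the exact exponent. The *Assouad dimension* of $E\subset\mathbb R$ is the infimum of those $d'$ for which some $C'$ has the following property. For all $0<r<l$, the part of $E$ in any interval of length $l$ can be covered by $C'(l/r)^{d'}$ intervals of length $r$ (Fraser, 2020).

**Theorem 4.** *Let $S=E\times(0,\infty)$, where $E\ne\emptyset$ has Assouad dimension $d$. If $d<1$, then*
$$\mathcal L(K,S)=K^{-2\frac{1-d}{1+d}+o(1)}.$$
*If $d=1$, then $\mathcal L(K,S)\ge\epsilon_0$ for every $K$.*

The lower bounds in Theorems 3 and 4 hold for every $m\ge2$. The upper bounds use deterministic encoders and the restriction $|\theta_i|\le1$ from Sec. 2.

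## 4. Examples

### 4.1. Unrestricted Variances

| Possible offsets | Minimax excess error |
|---|---|
| $\{0\}$ | $(0.161\ldots+o(1))\ln^2K/K^2$ |
| A finite set | $K^{-2+o(1)}$ |
| The middle-thirds Cantor set | $K^{-0.452\ldots+o(1)}$ |
| $\{1,\frac12,\frac13,\dots\}$ | At least $\epsilon_0$ |
| An interval of positive length | At least $\epsilon_0$ |

The fourth set has Assouad dimension one. Thus even a bounded, countable set of offsets can make tuning unavoidable.

### 4.2. Bounded Dynamic Range

Suppose the offsets are arbitrary and $\sigma_i\in[1,2^n)$. For fixed small $\epsilon$ and large $n$, Theorem 3 shows that a passive sensor needs almost one bit per doubling of the range. With zero offsets, its cost stays bounded as $n\to\infty$.

## 5. Conclusion

In the symmetric DLDA model, quantized training and prediction need neither prior bounds nor feedback, and a wrapped logarithmic encoder is asymptotically minimax. With unknown offsets and bounded signal-to-noise ratios, a packing condition decides whether passive sensing is possible. We leave open the exact constant for a fixed number of sensors, and the case of correlated features.

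## Appendix

### A. From Classification to Reconstruction and Back

The case $s=0$ is trivial. Otherwise put $u=\theta/s$ and $T=\langle u,Z\rangle$. Since $\mathbf E[Y\mid Z]=\tanh(sT)$, the rule $\operatorname{sign}(T+e)$ has excess error at most
$$\Gamma(e)=\mathbf E\big[\tanh(s|T|)\,\mathbf 1\{T(T+e)\le0\}\big].$$
Here $e$ may depend on $Z$ and on independent noise. Equality holds when ties have probability zero.

**Lemma 1.** *Let $e=\sum_iu_ia_i$, where $a_i$ depends only on $Z_i$ and its own independent noise. Suppose that, given either value of $Y$,*
$$\mathbf Ea_i^2\le\alpha,\qquad|\mathbf Ea_i|\le\sqrt\alpha\,|\theta_i|,\qquad\mathbf E(|a_i|-\sqrt\alpha)_+\le\alpha.$$
*Then $\Gamma(e)\le Cs(1+s^2)\alpha$.*

*Proof.* Condition on $Y$ and order the sensors by decreasing $|u_i|$. Write $e=e_1+e_2+e_3$, summing respectively over index 1, the even indices, and the remaining indices. If $T(T+e)\le0$, then $|T|\le3|e_j|$ for some $j$.

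For $j=2,3$, the indices absent from $e_j$ carry at least half of $\sum u_i^2$. Given the variables in $e_j$, the density of $T$ is therefore at most one. Hence
$$\mathbf E\big[|T|\mathbf 1\{|T|\le3|e_j|\}\big]\le9\mathbf Ee_j^2\le9(1+s^2)\alpha.$$
For $j=1$,
$$|T|\mathbf 1\{|T|\le3|a_1|\}\le|T|\mathbf 1\{|T|\le6\sqrt\alpha\}+6(|a_1|-\sqrt\alpha)_+,$$
and the right side has mean at most $42\alpha$. Finish with $\tanh(s|T|)\le s|T|$. ∎

For small $\eta$, put $B=4\sqrt{\ln(1/\eta)}$. Call a deterministic encoder $q$ *$\eta$-accurate on $S$* if each $(o,\sigma)\in S$ has a decoder $\hat z$ with
$$|\hat z(q(o+\sigma z))-z|\le\eta$$
for all $z\in[-B,B]$ outside a set of measure at most $\eta^2$.

**Lemma 2.** *If such an encoder has $K$ levels, then $\mathcal L(K,S)\le C\eta^2\ln^4(1/\eta)$.*

*Proof.* Clip $\hat z$ to $[-B,B]$ and let $r=\hat z-z$. Write $\mathbf E_t$ for expectation under $\mathcal N(t,1)$. For $|t|\le1$, accuracy and the Gaussian tail give
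$$\mathbf E_t\big[(|r|+r^2)\mathbf 1\{|r|>\eta\}\big]\le CB^2\eta^2.$$
Set $a=r-\mathbf E_0r$. By Cauchy–Schwarz,
$$|\mathbf E_ta|^2\le(e^{t^2}-1)\mathbf E_0r^2\le CB^2\eta^2t^2.$$
Lemma 1 therefore applies to the score $\sum_iu_i(\hat z_i-\mathbf E_0r_i)$ with $\alpha=CB^2\eta^2$. For $s\le B^2$, it gives excess at most $CB^8\eta^2$.

For $s>B^2$, the score multiplied by $Y$ has conditional mean at least $s/2$. Its terms lie in intervals of lengths $2B|u_i|$. Hoeffding's inequality bounds its error by $e^{-s^2/(8B^2)}\le\eta^2$. ∎

**Lemma 3.** *Suppose $\mathcal L_m(K,S)\le\epsilon$ for some $m\ge2$. Then there is a $K$-level passive encoder $q$ such that, for every $(o,\sigma)\in S$ and $B\ge1$, some decoder $\hat x=\hat x(q(x,\omega),\omega)$ satisfies*
$$\int_{|x-o|\le B\sigma}\mathbf E_\omega(\hat x-x)^2\,dx\le Ce^{B^2}\epsilon\sigma^3.$$

*Proof.* Take encoders with worst-case excess at most $2\epsilon$. Let $q=q_1$ and $\theta=(1,1,0,\dots,0)$. Revealing $Z_2,\dots,Z_m$ cannot increase the Bayes error, and the Bayes rule then depends only on $(q,\omega,Z_2)$. For fixed $(q,\omega)$, let $f(t)$ be its decision when $Z_2=-t$.

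At $Z_1=z$, a decision different from $\operatorname{sign}(z-t)$ contributes excess-error density
$$e^{-1}\phi(z)\phi(t)\sinh|z-t|\ge ce^{-B^2}|z-t|,\qquad z,t\in[-B,B].$$
Define $\hat z=-B+|\{t\in[-B,B]:f(t)=1\}|$. The set of $t\in[-B,B]$ with such a decision has measure at least $|\hat z-z|$. The integral of $|z-t|$ over this set is therefore at least $(\hat z-z)^2/4$. Integrate over $z$ and $\omega$, and put $\hat x=o+\sigma\hat z$. ∎

**Lemma 4.** *Let $(o,\sigma)$ have a distribution $\pi$ on $S$, and let $Z\sim\mathcal N(0,1)$ be independent of it. Suppose every deterministic $K$-level encoder satisfies*
$$\mathbf E\operatorname{Var}\big(Z\mid o,\sigma,q(o+\sigma Z)\big)\ge D.$$
*Then $\mathcal L(K,S)\ge\phi(1)D/2$.*

*Proof.* We use the usual local asymptotic normality argument. For each $m$, take encoders within $1/m$ of optimal and set $\theta_i=m^{-1/2}$. Draw the calibrations independently from $\pi$. Fix a seed for which the average excess is at most $\mathcal L(K,S)+1/m$. The center sees $V_i=(o_i,\sigma_i,q_i)$.

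Work under the reference law $Z\sim\mathcal N(0,I)$. Put
$$\zeta_i=\mathbf E[Z_i\mid V_i],\qquad v_i=\operatorname{Var}(Z_i\mid V_i),\qquad U=m^{-1/2}\sum_i\zeta_i.$$
Along a subsequence, $m^{-1}\sum_i\mathbf Ev_i\to D'\ge D$. The $\zeta_i$ are independent and centered, with uniformly bounded third moments. Thus $U$ converges in law to $U_\infty\sim\mathcal N(0,1-D')$.

By Jensen's inequality, the variables $Z_i-\zeta_i$ have uniformly bounded exponential moments. Taylor expansion gives the likelihood ratios of the two classes as
$$\ell_\pm=e^{-1/2}\prod_i\mathbf E\big[e^{\pm Z_i/\sqrt m}\mid V_i\big]=e^{\pm U-1/2}\prod_i\Big(1+\frac{v_i}{2m}+r_i^\pm\Big),$$
where $\mathbf E|r_i^\pm|\le Cm^{-3/2}$. The $v_i$ are independent with $\mathbf Ev_i^2\le3$, so the last product tends to $e^{D'/2}$ in probability.

The Bayes error is $\frac12\mathbf E\min(\ell_+,\ell_-)$. By Fatou's lemma, its lower limit is at least
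$$\tfrac12\mathbf Ee^{-|U_\infty|-(1-D')/2}=\Phi(-\sqrt{1-D'})\ge\Phi(-1)+\phi(1)D'/2.\qquad∎$$

We also use two elementary facts, with entropy measured in bits.

**(F1)** If $X$ is independent of $\omega$, then $\mathrm I(X;q(X,\omega),\omega)\le\log_2K$.

**(F2)** If $X$ can be estimated from $V$ with mean squared error at most $Cl^2$, then the cell containing $X$ in the grid $l\mathbb Z$ has entropy $O(1)$ given $V$. Indeed, the error in the cell index is an integer with bounded second moment.

### B. Proof of Theorem 1

**Upper bound.** First suppose $s^2>8\ln K$. Comparing the Gaussian measures of a square and its inscribed disc gives $4\Phi(t)\Phi(-t)\le e^{-t^2/2}$. By the Bhattacharyya bound, the Bayes rule based on the sign bits alone has error at most
$$\tfrac12\prod_i2\sqrt{\Phi(\theta_i)\Phi(-\theta_i)}\le e^{-s^2/4}\le K^{-2}.$$

Now suppose $s^2\le8\ln K$. Put $\lambda=\ln K$ and choose any $b_i\in[\lambda\sigma_i,e\lambda\sigma_i]$. Dithering gives $\tilde X_i=X_ie^{\xi_i}$, where the $\xi_i$ are uniform on $[-\Delta/2,\Delta/2]$ and independent of each other and of $(Y,Z)$. Write
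$$\hat X_i^{(b_i)}/\sigma_i=Z_ie^{\xi_i}+a_i.$$
For large $K$, the term $a_i$ vanishes unless $|Z_i|\le3\lambda e^{-P}$ or $|Z_i|\ge\lambda/2$. It always satisfies $|a_i|\le3\lambda+2|Z_i|$. The second event has probability at most $2e^{-\lambda^2/32}$. Hence, given $Y$,
$$\mathbf E|a_i|+\mathbf Ea_i^2\le C\lambda^3e^{-P}=CK^{-2}\lambda^{-7}.$$
Since $a_i$ is odd in $Z_i$ for fixed $\xi_i$, we also have, given $Y$,
$$|\mathbf Ea_i|=|\mathbf E[a_i\tanh(\theta_iZ_i)]|\le|\theta_i|\sqrt{(1+\theta_i^2)\mathbf Ea_i^2}.$$
Let $e_a=\sum_iu_ia_i$. Lemma 1 applies to $\lambda a_i$ with $\alpha=CK^{-2}\lambda^{-4}$, and gives $\Gamma(\lambda e_a)=o(K^{-2})$.

Let $e_g=\sum_iu_iZ_i(e^{\xi_i}-1)$ and $\lambda'=\lambda/(\lambda-1)$. The decoded score $T+e_g+e_a$ is a convex combination of $T+\lambda'e_g$ and $T+\lambda e_a$. Therefore
$$\Gamma(e_g+e_a)\le\Gamma(\lambda'e_g)+\Gamma(\lambda e_a).$$
Given $\xi$, the score $T+\lambda'e_g$ is linear in $Z$, with weights $u_i(1+h_i)$, where $h_i=\lambda'(e^{\xi_i}-1)$. Its angle $\beta$ with $u$ satisfies $\sin^2\beta\le\sum_iu_i^2h_i^2=O(\Delta^2)$. Because $t\phi(t)\le\phi(1)$, its excess error is
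$$\int_{s\cos\beta}^s\phi(t)\,dt\le\phi(1)\ln\frac1{\cos\beta}\le(1+o(1))\frac{\phi(1)}2\sum_iu_i^2h_i^2.$$
Finally, $\mathbf Eh_i^2\sim\Delta^2/12$ and $\Delta\sim4\ln K/K$. This gives the constant $\frac23\phi(1)=\frac2{3\sqrt{2\pi e}}$.

**Lower bound.** Let $\psi$ be either $\phi$ or $\mathbf 1_{[-1,1]}$. Put $v=\int z^2\psi(z)\,dz$ and $L=2\ln K$. For a measurable set $A$, define
$$J(A)=\int_0^L\min_y\int_{e^{-t}A}(z-y)^2\psi(z)\,dz\,dt.$$
This is the distortion contributed by the cell $A$, integrated over $\ln\sigma\in[0,L]$. It is nonnegative and superadditive on disjoint sets. We show that, uniformly over partitions $A_1,\dots,A_K$ of $\mathbb R$,
$$\frac1L\sum_kJ(A_k)\ge(1-o(1))\frac{vL^2}{3K^2}.\tag{3}$$

Fix a small $\gamma>0$, and take $K$ large in terms of $\gamma$. Set
$$W=\{x:\gamma L\le\ln|x|\le(1-\gamma)L\},\qquad\nu(dx)=dx/|x|,\qquad\bar a=\nu(W)/K.$$
We claim that, with $\kappa=(1-C\gamma)v/24$,
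$$J(A)\ge\kappa a^3\qquad\text{whenever }A\subset W\text{ and }a=\nu(A)\le4\bar a.\tag{4}$$
Cover $W$ by $n\le3L/\gamma$ intervals $\pm[e^{j\gamma},e^{(j+1)\gamma})$. Choose the one containing the most $\nu$-mass of $A$, and join it to its two neighbors to obtain an interval $I$. By symmetry, take $I=[x_0,e^{3\gamma}x_0)$.

*Case 1: $\nu(A\cap I)\ge(1-\gamma)a$.* Put $z_0=x_0e^{-t}$. The set $e^{-t}(A\cap I)$ has Lebesgue measure at least $(1-\gamma)az_0$, and $\psi\ge\psi(e^{3\gamma}z_0)$ on it. Over a set of measure $l$, the integral of $(z-y)^2$ is at least $l^3/12$. Thus
$$J(A)\ge\frac{(1-\gamma)^3a^3}{12}\int_{e^{-\gamma L/2}}^{e^{\gamma L/2}}z_0^2\,\psi(e^{3\gamma}z_0)\,dz_0.$$
The integral tends to $e^{-9\gamma}v/2$, which proves (4) in this case.

*Case 2: $\nu(A\cap I)<(1-\gamma)a$.* Two nonadjacent covering intervals then each contain $\nu$-mass at least $\gamma a/n$ of $A$. Let $x_1$ be the supremum of $|x|$ on these two parts of $A$. The parts are at distance at least $\gamma x_1/2$. Each has Lebesgue measure at least $x_1e^{-(1-2\gamma)L}\gamma a/n$.

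For $t\in[\ln x_1,\ln x_1+1]\subset[0,L]$, both rescaled parts lie in $[-1,1]$. Every $y$ is at distance at least $\gamma/(4e)$ from one of them. So, for some $c_\gamma>0$,
$$J(A)\ge c_\gamma\,aK^{-2+4\gamma}/L.$$
Since $a\le8L/K$, this exceeds $\kappa a^3$ for large $K$. This proves (4).

It follows that every measurable $A\subset W$, with $a=\nu(A)$, satisfies
$$J(A)\ge\kappa(3\bar a^2a-2\bar a^3).$$
For $a\le4\bar a$, use (4) and the tangent to $a^3$ at $\bar a$. For larger $a$, split $A$ into pieces with masses in $[2\bar a,4\bar a]$, which gives $J(A)\ge4\kappa\bar a^2a$. Summing over the sets $A_k\cap W$ gives $\sum_kJ(A_k)\ge\kappa K\bar a^3$. Since $\bar a=2(1-2\gamma)L/K$ and $\gamma$ is arbitrary, (3) follows.

For $\psi=\phi$, inequality (3) is the hypothesis of Lemma 4, with $\ln\sigma$ uniform on $[0,L]$ and $D=(\frac43-o(1))\ln^2K/K^2$. This gives the sharp lower bound. For a fixed $m\ge2$, apply (3) with $\psi=\mathbf 1_{[-1,1]}$ to each seed of the encoder in Lemma 3, taking $B=1$. ∎

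### C. Proof of Theorem 2

Multiplying $b$ by $e^P$ multiplies $\hat x^{(b)}$ by $e^P$. The set $\{0,\dots,\lceil P\rceil\}+P\mathbb Z$ meets every closed unit interval. So $\mathcal H$ contains a decoded rule of the kind analyzed in Appendix B. It also contains the Bayes rule for the sign bits, which is linear in those bits. Hence some member of $\mathcal H$ has excess error at most $\epsilon/2$.

The class $\mathcal H$ is a union of at most $(P+3)^m$ classes of homogeneous halfspaces in dimension $m$. If it shatters $k\ge m$ points, Sauer's lemma gives $2^k\le(P+3)^m(ek/m)^m$. Its VC dimension is therefore $O(m\ln P)$.

In a class of VC dimension $k$, empirical risk minimization comes within $\epsilon/2$ of the best rule with probability $1-\delta$, given $C(k+\ln(1/\delta))/\epsilon^2$ independent samples (Anthony & Bartlett, 1999). Apply this to the labeled pairs of messages and dithers. ∎

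### D. Proof of Theorem 3

**Lower bound.** Take the encoder of Lemma 3. If $X$ is uniform on $I\in\mathcal D$, that lemma with $B=1$ estimates $X$ with mean squared error at most $C\epsilon|I|^2$. The estimate identifies the half of $I$ containing $X$, unless $X$ is within $\epsilon^{1/3}|I|$ of the midpoint or the estimation error exceeds that distance. The failure probability is at most $C\epsilon^{1/3}$. For small $\epsilon$, Fano's inequality shows that $(q,\omega)$ carries at least $1-\epsilon^{1/4}$ bits about this half.

Now let $X$ be uniform on a dyadic interval $J$. Apply the chain rule to its successive binary digits. By (F1),
$$\log_2K\ge\sum_{I\in\mathcal D,\ I\subset J}\frac{|I|}{|J|}(1-\epsilon^{1/4}).$$

**Upper bound.** Assume $\mathcal C=\mathcal C(S)<\infty$. By Lemma 2, it suffices to construct an $\eta$-accurate encoder with $\eta=\epsilon$. Let $B=4\sqrt{\ln(1/\eta)}$.

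Use the two grids
$$\{2^j([0,1)+k+(-1)^jt):j,k\in\mathbb Z\},\qquad t\in\{0,\tfrac13\}.$$
Within each grid, intervals are nested or disjoint. Any bounded interval $V$ lies in a member of one grid of length at most $6|V|$. To see this, take $2^j\in(3|V|,6|V|]$. The endpoints of the two grids at this scale are more than $|V|$ apart, so $V$ avoids those of one grid.

For each $I\in\mathcal D$, choose a grid interval $I^+$ containing the concentric dilation of $I$ by $5B$, with $|I^+|\le30B|I|$. It contains $[o-B\sigma,o+B\sigma]$ for every calibration associated with $I$.

We encode the two grids separately. Let $\mathcal F$ be the chosen intervals in one of them. For $J\in\mathcal F$, let $n_J(x)$ count the intervals $J'\in\mathcal F$ with $x\in J'\subset J$. Two ordinary dyadic intervals of length $|J|$ cover $J$, so
$$\int_Jn_J\le30B\sum_{I\in\mathcal D,\ I\subset J}|I|\le60B\mathcal C|J|.$$
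With $p=\lceil120B\mathcal C\rceil$, the set $\{n_J>p\}$ has measure at most $|J|/2$. It is a disjoint union of members $J'\in\mathcal F$ on which $n_J=p+n_{J'}$. Iterating gives
$$|\{x\in J:n_J(x)>kp\}|\le2^{-k}|J|.\tag{5}$$
Take $k=\lceil\log_2(30B/\eta^2)\rceil$ and $G=kp$.

Inclusion makes $\mathcal F$ a forest. Assign integer generations that increase by one from parent to child, fixing one value arbitrarily in each component. By (5), almost every $x\in\bigcup\mathcal F$ lies in a smallest member of $\mathcal F$.

The encoder sends an array with $G$ slots. It considers the $G$ smallest members containing $x$, or all of them if there are fewer. For each such $J$, it records which of $\lceil30B/\eta\rceil$ equal parts of $J$ contains $x$. This record goes in the slot indexed by the generation of $J$ modulo $G$. These generations are consecutive, so the slots are distinct. Unused slots are filled arbitrarily.

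For calibration $(o,\sigma)$, the decoder reads the slot of $J=I^+$. If $x\in J$ and $n_J(x)\le G$, it recovers $x$ within $\eta\sigma$. By (5), the exceptional set has measure at most $\eta^2\sigma$. The two arrays use
$$2G\log_2\lceil30B/\eta\rceil=O\big(\mathcal C\ln^{5/2}(1/\eta)\big)$$
bits in total.

**Example (a).** Here $\mathcal D$ consists of $n$ complete dyadic levels, so $\mathcal C(S)=n$. The encoder $\lfloor x/\eta\rfloor\bmod\lceil2^{n+1}B/\eta+2\rceil$ is $\eta$-accurate. Apply Lemma 2 with $\eta=\epsilon$.

**Example (b).** Put $\ell=\ln(1/\epsilon)$. For this example, let $B$, $Q$ and $N$ be the largest powers of two not exceeding $\sqrt\ell/2$, $\epsilon^{-1/4}$ and $nB$, respectively. Let $G=\lfloor N\ell/8\rfloor$.

The only *block* of generation zero is $[0,1)$. A block of generation $g$ has length $l_g=(QN)^{-g}$. Divide it into $Q$ equal *parts*, and each part into $N$ equal pieces. Discard the last piece of each part. The remaining pieces are the blocks of generation $g+1$. For each block of generation $g<G$, put the pair (its left endpoint, $l_g/B$) in $S$.

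Fix a dyadic $J$. At most one generation satisfies $l_g/B\le|J|<l_g$, and it contributes at most $|J|$ to the Carleson sum. The generations with $l_g\le|J|$ contribute at most
$$\frac{|J|}B\sum_{k\ge0}(1-1/N)^k\le n|J|.$$
Thus $\mathcal C(S)\le n+1$.

Let $X$ be uniform on the union of the generation-$G$ blocks. Given its generation-$g$ block, its part is uniform among $Q$ choices, and its density is at most
$$(1-1/N)^{-G}/l_g\le\epsilon^{-1/4}/l_g.$$
Since $e^{B^2}\le\epsilon^{-1/4}$, Lemma 3 gives conditional mean squared error at most $C\epsilon^{1/2}l_g^2\le C(l_g/Q)^2$. By (F2), the message and seed carry at least $\log_2Q-C$ bits about the part, given the block. The chain rule and (F1) give
$$\log_2K\ge G(\log_2Q-C)\ge cn\ell^{5/2}.\qquad∎$$

### E. Proof of Theorem 4

**Upper bound.** Fix $d<d'<1$. Constants in this part may depend on $E$ and $d'$. Take $\eta$ small and $B=4\sqrt{\ln(1/\eta)}$.

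The *Whitney intervals* are the maximal dyadic intervals $W$ with $\operatorname{dist}(W,E)\ge|W|$. They partition $\mathbb R\setminus\overline E$, and maximality gives
$$|W|\le\operatorname{dist}(x,E)\le4|W|\qquad(x\in W).\tag{6}$$
For $\rho\ge2$, join two distinct Whitney intervals by an edge if
$$\operatorname{dist}(W,W')\le\rho\min(|W|,|W'|).$$
By (6), joined intervals have lengths within a factor $\rho+4$. So the neighbors of $W$ have $O(\ln\rho)$ possible lengths. Those of length $l$ lie within $(\rho+1)l$ of an endpoint of $W$, and within $4l$ of $E$. By the definition of Assouad dimension, there are at most $C\rho^{d'}$ of them. Greedy coloring therefore uses at most $C\rho^{d'}\ln\rho$ colors.

The encoder sends the color of the Whitney interval containing $x$, together with which of its $\lceil B/\eta\rceil$ equal parts contains $x$. Points of $\overline E$ are encoded arbitrarily.

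Fix $o\in E$ and $\sigma>0$, and let $V=[o-B\sigma,o+B\sigma]$. Every Whitney interval meeting $V$ has length at most $B\sigma$. Those of length at least $2B\sigma/\rho$ are pairwise joined, so they have distinct colors. Their points can thus be decoded within $\eta\sigma$. All other points of $V$ lie within $8B\sigma/\rho$ of $E$, and have total measure at most $CB\sigma\rho^{d'-1}$.

Choose $\rho=(CB/\eta^2)^{1/(1-d')}$. The encoder is then $\eta$-accurate and has $\eta^{-(1+d')/(1-d')-o(1)}$ levels. Apply Lemma 2 and let $d'\downarrow d$.

**Lower bound.** Let $N(j)$ be the maximum, over dyadic $J$, of the number of its dyadic subintervals of length $2^{-j}|J|$ that meet $E$. We have $N(j+k)\le N(j)N(k)$. Consequently,
$$N(j)\ge2^{dj}\qquad\text{for every }j,$$
since iterating a smaller value would make the Assouad dimension less than $d$. If $d=1$, some dyadic interval has all its descendants through level $j$ in $\mathcal D$. As $j$ is arbitrary, $\mathcal C(S)=\infty$, and Theorem 3 applies.

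Suppose $d<1$, and take the encoder of Lemma 3 for a small $\epsilon$. Put $\ell=\log_2(1/\epsilon)$ and $h=\lceil\sqrt\ell\rceil$. Let $j$ be the largest multiple of $h$ with $(1-d)j\le\ell-2h$. Choose $J$ attaining $N(j)$, and rescale so that $|J|=1$. Let $F$ be the union of its $N(j)$ subintervals that meet $E$. Then
$$|F|\ge2^{-(1-d)j}\ge4^h\epsilon.$$

Let $X$ be uniform on $F$, and let $I_k$ be the dyadic interval of length $2^{-k}$ containing $X$. For $k\le j$, every possible $I_k$ meets $E$. Apply Lemma 3 with $B=1$, $\sigma=2^{-k}$ and an offset in $I_k$. Summing over at most $2^k$ intervals shows that $(I_k,q,\omega)$ estimates $X$ with mean squared error at most
$$C\epsilon4^{-k}/|F|\le C4^{-(k+h)}.$$
For $k=j$, only $2^j|F|$ intervals occur, so the bound improves to $C\epsilon4^{-j}$.

Set $j'=j+\lfloor\ell/2\rfloor$. By (F2), each entropy $H(I_{k+h}\mid I_k,q,\omega)$ with $k=0,h,\dots,j-h$ is $O(1)$. So is $H(I_{j'}\mid I_j,q,\omega)$. The chain rule and (F1) now give
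$$\log_2K\ge H(I_{j'})-C(j/h+1)\ge dj+\lfloor\ell/2\rfloor-C(j/h+1)=\frac{1+d}{2(1-d)}\,\ell-O_d(\sqrt\ell).$$
This matches the upper bound. ∎
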